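\documentclass{amsart}
\usepackage{amssymb}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Mc}{\mathcal{M}_{0,c}}
\newcommand{\gam}{\tilde{\gamma}_c}

\begin{document}

\title[Sharp rates in the bi--Boolean CLT]{Sharp Rates and a Logarithmic Dini Threshold in the Bi--Boolean Central Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the worst--case error in the bi--Boolean central limit theorem (CLT) for test functions with a given concave modulus of continuity $\omega$. For centered planar laws with unit variances, a fixed covariance in $(-1,1)$ and $p$--th absolute moments bounded by a large enough constant, $2<p\leq 4$, this error has exact order
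\[
\int_0^1\omega\big(u\,n^{-(p-2)/4}\big)\log(e/u)\,\frac{du}{u}.
\]
Under third moments, the rate for Lipschitz functions is thus $n^{-1/4}$, whereas Hamdan obtained $n^{-1/2}$ in a metric built from the self--energy. If the integral is finite, finite variance suffices for convergence. If it diverges, one compactly supported law makes the error infinite for all $n\geq 2$, and the corresponding convolution powers are not signed measures. We also show that a finite--variance law with infinitely many positive convolution powers must have linear regressions.
\end{abstract}

\maketitle

\section{Introduction}

The Boolean convolution of Speicher and Woroudi \cite{SW} has a central limit theorem (CLT) whose limit is the symmetric Bernoulli law. Gu and Skoufranis \cite{GS} extended Boolean independence to pairs of algebras. This gives a convolution for laws on the plane, and the role of the Gaussian with covariance $c$ is played by a measure $\gam$ on the four points $(\pm1,\pm1)$.

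On the line, the speed of convergence is by now well understood. In the L\'evy distance, Arizmendi and Salazar \cite{AS} proved a rate of $n^{-1/3}$ under four moments, and Salazar \cite{Sal} a rate of $n^{-1/2}$ under six. Maejima and Sakuma \cite{MS} recently showed that the optimal exponent under $p$ moments is $\min\{(p-2)/6,1/2\}$. C\'ebron and Pan \cite{CP} obtained $n^{-1/2}$ in the $1$--Wasserstein distance under four moments.

On the plane, the only quantitative result we know of is due to Hamdan \cite[theorem 5.2]{Ham}. For a centered law $\mu$ with unit variances and three absolute moments, it bounds the distance from $\mu_n=\frac{1}{\sqrt n}\mu^{\uplus\uplus n}$ to $\gam$ by $C(\mu)/\sqrt n$, in a metric which compares self--energies far from the real axis. Weak convergence is stated there as a consequence. That step presupposes that the $\mu_n$ are probability measures, although the bi--Boolean product does not preserve states (see the introduction of \cite{GHS}, which refers to the errata of \cite{GS}). This leaves two questions: against which functions can $\mu_n$ be integrated, and how much of the rate $1/\sqrt n$ survives for them?

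This paper answers both questions for the classes of test functions defined by a concave modulus of continuity $\omega$. The answers depend only on
\begin{equation}\label{omegastar}
\omega^*(\delta)=\int_0^1\omega(\delta u)\log(e/u)\,\frac{du}{u}.
\end{equation}
Under $p$ moments, $2<p\leq4$, the error is $O(\omega^*(n^{-(p-2)/4}))$ (theorem \ref{upper}). For $|c|<1$ we construct laws with bounded $p$--th moments which attain this bound for all $\omega$ at once (theorem \ref{lower}). For Lipschitz functions, the worst--case rate under three moments is therefore $n^{-1/4}$, and no moment of order less than four guarantees $n^{-1/2}$. If $\omega^*=\infty$ and $|c|<1$, the error can be infinite for every $n\geq 2$ even when $\mu$ has compact support (theorem \ref{threshold}). Thus for $\omega(r)=\log^{-\beta}(1/r)$ the error tends to zero for all $\mu$ exactly when $\beta>2$, while on the line any $\beta>0$ will do. The same example shows that the weak convergence statement of \cite{Ham} cannot be rescued by allowing signed measures. None of this affects the estimate on self--energies.

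\bigskip

The main idea is that $\mu_n$ is obtained from $\mu$ by applying a singular integral operator in each variable. These operators are contractions on $L^2$, and for a fixed evaluation point their kernels have constant sign on each side of the singularity. From this we deduce that the variation of $\mu_n$ over any $m\times m$ grid is $O(\log^2m)$, uniformly in $\mu$ and $n$. For the lower bounds, we use a coupling of two uniform variables, defined by swapping blocks of binary digits, on which both logarithms appear at every scale. We then place a small copy of it at distance $\sqrt n$ from the origin.

The closest earlier construction is that of Maejima and Sakuma \cite{MS}, who put small atoms near $\sqrt{n}$, along a lacunary sequence, to slow down the CLT on the line. The same resonance produces the scale $n^{-(p-2)/4}$ here. The passage from $\omega$ to $\omega^*$ has no counterpart on the line. It resembles the logarithmic losses for conjugate functions of two variables (see \cite{Zh}), with the added constraint that the loss must occur on average over a measure with regular marginals.

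The paper is organized as follows. Section 2 defines $\mu_n$ as a distribution, and section 3 proves the upper bound. Section 4 studies the digit--swapping coupling. In section 5 we use it to prove the lower bounds, and end with an obstruction to positivity (theorem \ref{positive}).

\section{Preliminary results and notation}

Let $\Mc$ be the set of probability measures $\mu$ on $\R^2$ whose marginals $\mu^{(1)},\mu^{(2)}$ have mean $0$ and variance $1$, and whose covariance is $c$. Throughout, $n\geq2$, $\eps=n^{-1/2}$, the plane carries the maximum norm, and $C$ denotes an absolute constant which may change from line to line. Set
\[
M_p(\mu)=\int\big(|s|^p+|t|^p\big)\,d\mu,\qquad L_n=L_n(\mu)=\bigg(\int\Big(\frac{s^4}{n+s^2}+\frac{t^4}{n+t^2}\Big)\,d\mu(s,t)\bigg)^{1/2}.
\]
Then $L_n\to0$ by dominated convergence. Jensen's inequality and the bound $s^4/(n+s^2)\leq s^2\min(1,s^2/n)$ give
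\begin{equation}\label{Ln}
\eps\leq L_n\leq\sqrt2,\qquad L_n\leq M_p(\mu)^{1/2}\,n^{-(p-2)/4}\quad(2\leq p\leq4).
\end{equation}

A \textit{modulus} is a continuous, non--decreasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. For such a function $\omega(r)/r$ is non--increasing. It follows that $\omega^*$ is non--decreasing, and that
\begin{equation}\label{concave}
\omega(\delta)\leq\omega^*(\delta),\qquad \omega^*(A\delta)\leq A\,\omega^*(\delta)\quad(A\geq1).
\end{equation}
In particular $\omega^*$ is either finite on all of $(0,\infty)$, in which case $\omega^*(0+)=0$, or infinite on all of it.

\subsection{Boolean and bi--Boolean powers}

For $z\notin\R$ let $r_z(x)=1/(z-x)$. Cauchy transforms on the line and on the plane are denoted by $G_\nu(z)=\int r_z\,d\nu$ and $G_\mu(z,w)=\int r_z\otimes r_w\,d\mu$. The normalized Boolean power $\nu_n=\frac1{\sqrt n}\nu^{\uplus n}$ is the probability measure with
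\begin{equation}\label{boolean}
\frac1{G_{\nu_n}(z)}=\frac{\sqrt n}{G_\nu(\sqrt n z)}-(n-1)z .
\end{equation}
Bi--Boolean convolution adds the partial self--energies of \cite{GS} (see also \cite[section 4]{Ham}). Equivalently, it acts on the marginals by Boolean convolution and adds the functions $G_\mu/(G_{\mu^{(1)}}G_{\mu^{(2)}})-1$. The Cauchy transform of $\mu_n=\frac1{\sqrt n}\mu^{\uplus\uplus n}$ is therefore prescribed to be
\begin{equation}\label{biboolean}
G_{\mu^{(1)}_n}(z)\,G_{\mu^{(2)}_n}(w)\bigg(1+n\Big(\frac{G_\mu(\sqrt nz,\sqrt nw)}{G_{\mu^{(1)}}(\sqrt nz)\,G_{\mu^{(2)}}(\sqrt nw)}-1\Big)\bigg),
\end{equation}
where $\mu_n^{(i)}$ is the normalized Boolean power of $\mu^{(i)}$. The \textit{bi--Boolean Gaussian} $\gam$ gives mass $(1+cxy)/4$ to each $(x,y)\in\{-1,1\}^2$.

In what follows, $\nu$ is a law on $\R$ with mean $0$ and variance $1$, so the same holds for $\nu_n$. Let $\tau_n$ be the image of the probability measure $s^2\,d\nu(s)$ under $s\mapsto\eps s$, and put
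\[
\hat\nu_n=(1-\eps^2)\nu_n+\eps^2\delta_0,\qquad D(x)=\big||x|-1\big|.
\]
The first formula below is a rearrangement of \cite[(11)]{MS}.

\begin{lemma}\label{marginal}
We have
\begin{equation}\label{hat}
G_{\hat\nu_n}(z)=\frac1{z-(1-\eps^2)G_{\tau_n}(z)},\qquad \int D^2\,d\nu_n\leq2\int\frac{s^4}{n+s^2}\,d\nu .
\end{equation}
\end{lemma}

\begin{proof}
Since $\nu$ is centered, $\sqrt nz\,G_\nu(\sqrt nz)=1+\eps^2G_{\tau_n}(z)/z$. Substituting into \eqref{boolean} gives
\[
G_{\nu_n}(z)=\frac{z+\eps^2G_{\tau_n}(z)}{z\big(z-(1-\eps^2)G_{\tau_n}(z)\big)},
\]
and the first formula follows. Let $\ell=\int s^4/(n+s^2)\,d\nu$, so that $\Im G_{\tau_n}(i)=-(1-\ell)$. At $z=i$, the first formula shows that $\int(1+x^2)^{-1}d\hat\nu_n\leq(1+(1-\eps^2)(1-\ell))^{-1}$. Hence
\[
\int\frac{d\nu_n}{1+x^2}\leq\frac{1-\eps^2(1-\ell)}{2-\ell-\eps^2(1-\ell)}\leq\frac1{2-\ell}.
\]
As $D(x)^2\leq(x^2-1)^2/(x^2+1)=x^2-3+4/(1+x^2)$, we get $\int D^2d\nu_n\leq2\ell/(2-\ell)\leq2\ell$.
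\end{proof}

\subsection{A singular integral representation}

On $L^2(\nu)$, consider the operator
\[
(X_nh)(s)=\eps s\,h(s)+(1-\eps)\int(s+s')\,h(s')\,d\nu(s').
\]
It is a bounded symmetric perturbation of a multiplication operator, hence self--adjoint. It commutes with complex conjugation, and $X_n1=s$. Define
\[
Vf=f(X_n)1,\qquad Wf=Vf-(1-\eps)\int f\,d\nu_n .
\]
For a probability measure $\sigma$ and a function $f$ with bounded derivative, write
\[
H_\sigma f(u)=\int\frac{f(x)-f(u)}{x-u}\,d\sigma(x),
\]
where the integrand is $f'(u)$ at $x=u$. Formula \eqref{Wformula} below is an analogue of the representation of Liaw and Treil \cite{LT} for rank one perturbations.

\begin{proposition}\label{model}
The map $V:L^2(\nu_n)\to L^2(\nu)$ is an isometry with $V1=1$ and $Vx=s$, and $W$ is a contraction. Moreover,
\begin{equation}\label{Vres}
Vr_z(s)=G_{\nu_n}(z)\bigg(1+\sqrt n\Big(\frac{r_{\sqrt nz}(s)}{G_\nu(\sqrt nz)}-1\Big)\bigg),
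\end{equation}
and for $f\in C_c^\infty(\R)$ and $\nu$--almost every $s$,
\begin{equation}\label{Wformula}
Wf(s)=\eps f(\eps s)+(1-\eps^2)\,s\,H_{\nu_n}f(\eps s)=\eps f(0)+s\,H_{\hat\nu_n}f(\eps s).
\end{equation}
\end{proposition}

\begin{proof}
Let $h=(z-X_n)^{-1}1$ and $g=\int h\,d\nu$. Then $\int sh\,d\nu=\langle X_nh,1\rangle=zg-1$, so the equation for $h$ reads $(z-\eps s)h=\eps+(1-\eps)g(z+s)$. Thus
\begin{equation}\label{twoforms}
h(s)=(1-\sqrt n)\,g+\frac{1+(n-1)zg}{\sqrt nz-s}=(1-\eps)\,g+\frac{\eps+(1-\eps^2)gs}{z-\eps s}.
\end{equation}
Integrating the first expression gives $\sqrt n\,g=(1+(n-1)zg)\,G_\nu(\sqrt nz)$. By \eqref{boolean}, $g=G_{\nu_n}(z)$, and \eqref{Vres} follows. The spectral measure of $X_n$ at the vector $1$ is therefore $\nu_n$, so $V$ is an isometry. We obtain $Wf$ from $Vf$ by multiplying its component along $1$ by $\eps$, so $W$ is a contraction.

The second expression in \eqref{twoforms} is the first equality of \eqref{Wformula} for $f=r_z$. Both sides of that equality are continuous, as maps into $L^2(\nu)$, for the norm $\|f\|_\infty+\|f'\|_\infty$. Any $f\in C_c^\infty$ is the limit in this norm of its Poisson integrals $\frac1{2\pi i}\int f(a)(r_{a-i\eta}-r_{a+i\eta})\,da$ as $\eta\downarrow0$, so the equality extends to $f$. The second equality follows from the definition of $\hat\nu_n$.
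\end{proof}

\subsection{Convolution powers as distributions}

Let $\mu\in\Mc$, and let $V_i,W_i$ be the operators attached to $\nu=\mu^{(i)}$. For $g\in L^2(\mu_n^{(1)})$ and $h\in L^2(\mu^{(2)}_n)$, define
\begin{equation}\label{form}
\begin{split}
\mu_n(g\otimes h)&=\int V_1g(s)\,V_2h(t)\,d\mu(s,t)\\
&=(1-\eps^2)\int g\,d\mu_n^{(1)}\int h\,d\mu^{(2)}_n+\int W_1g(s)\,W_2h(t)\,d\mu(s,t).
\end{split}
\end{equation}
We extend this linearly to finite sums of products, and write $\mu_n(I\times J)=\mu_n(\one_I\otimes\one_J)$. By proposition \ref{model},
\begin{equation}\label{CS}
|\mu_n(g\otimes h)|\leq\|g\|_2\|h\|_2,\qquad\mu_n(1)=1,\quad\mu_n(x)=\mu_n(y)=0,\quad\mu_n(xy)=c .
\end{equation}
For $f\in C_c^\infty(\R^2)$, we set
\begin{equation}\label{distribution}
\mu_n(f)=\iint\partial_1\partial_2f(a,b)\;\mu_n\big((a,\infty)\times(b,\infty)\big)\,da\,db .
\end{equation}
This is a distribution. It agrees with \eqref{form} on products, because $g=\int g'(a)\one_{(a,\infty)}\,da$ in $L^2$ for $g\in C_c^\infty(\R)$.

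By \eqref{Vres}, $\mu_n(r_z\otimes r_w)$ equals \eqref{biboolean}. Since the $r_z$ span a dense subspace of $C_0(\R)$, any finite signed measure with Cauchy transform \eqref{biboolean} coincides with $\mu_n$. Our definition thus extends the usual one.

\section{An upper bound in the bi--Boolean CLT}

Given a modulus $\omega$, define
\[
d_\omega(\mu_n,\gam)=\sup\big\{|\mu_n(f)-\gam(f)|\,:\,f\in C_c^\infty(\R^2),\ |f(\xi)-f(\xi')|\leq\omega(\|\xi-\xi'\|)\ \ \forall\xi,\xi'\big\}.
\]
When $\omega(r)=r$ and $\mu_n$ is a probability measure, this is the $1$--Wasserstein distance.

\begin{theorem}[Upper bound]\label{upper}
Let $|c|\leq1$, $\mu\in\Mc$ and $n\geq2$. For every modulus $\omega$,
\[
d_\omega(\mu_n,\gam)\leq C\,\omega^*(L_n(\mu)).
\]
In particular, $d_\omega(\mu_n,\gam)\to0$ if $\omega^*$ is finite, and for $2\leq p\leq4$,
\[
d_\omega(\mu_n,\gam)\leq C\,M_p(\mu)^{1/2}\,\omega^*\big(n^{-(p-2)/4}\big).
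\]
\end{theorem}

\begin{remark}\label{examples}
If $\omega(r)=r^\alpha$ with $0<\alpha\leq1$, then $\omega^*(\delta)=(\alpha^{-1}+\alpha^{-2})\delta^\alpha$, and the rate under three moments is $n^{-\alpha/4}$. The case $\alpha=1$, $p=4$ extends the Wasserstein bound of \cite{CP} to the plane, up to the constant. If $\omega(r)=\log^{-\beta}(1/r)$ near $0$, then $\omega^*$ is finite exactly when $\beta>2$, and the rate under three moments is $(\log n)^{2-\beta}$. For the marginals, lemma \ref{marginal} and Jensen's inequality give the bound $C\omega(L_n)$, which is $O((\log n)^{-\beta})$.
\end{remark}

The theorem rests on the following proposition. Its proof combines the sign of the kernel in \eqref{Wformula} with the dyadic splitting familiar from the Rademacher--Menshov inequality.

\begin{proposition}\label{RM}
Let $\mathcal I$ be a partition of a bounded interval $U$ into at most $2^k$ intervals. Then
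\[
\Big\|\sum_{I\in\mathcal I}|V\one_I|\Big\|_{L^2(\nu)}\leq(k+3)\,\nu_n(U)^{1/2}.
\]
\end{proposition}

\begin{proof}
For a bounded interval $I$, and $\nu$--almost every $s$ with $\eps s\notin I$, we have
\[
W\one_I(s)=(1-\eps^2)\int_I\frac{s}{x-\eps s}\,d\nu_n(x).
\]
For compact $I$, this follows by applying \eqref{Wformula} to smooth functions decreasing to $\one_I$ whose supports shrink to $I$. In general, exhaust $I$ by compact intervals and use monotone convergence. The integrand has constant sign on $I$. Consequently, if an interval $Q$ is a union of members of $\mathcal I$, then
\begin{equation}\label{nocancel}
\sum_{I\subseteq Q}|W\one_I(s)|=|W\one_Q(s)|\qquad\text{for almost every $s$ with }\eps s\notin Q.
\end{equation}

Add empty intervals so that $\mathcal I$ has $2^k$ members, listed from left to right. Grouping them in consecutive blocks of $2^{k-l}$ gives partitions $\mathcal I_l$ of $U$, for $0\leq l\leq k$. For $Q\in\mathcal I_l$ with $l\geq1$, let $Q'$ be its sibling, so that $Q\cup Q'\in\mathcal I_{l-1}$. If $\eps s\in U$, then $U$ is the disjoint union of the member of $\mathcal I$ containing $\eps s$ and of the $Q'$ with $\eps s\in Q$. By \eqref{nocancel},
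\[
\sum_{I\in\mathcal I}|W\one_I|=\one_{\{\eps s\notin U\}}|W\one_U|+\sum_{l=1}^k\Big(\sum_{Q\in\mathcal I_l}\one_{\{\eps s\in Q\}}|W\one_{Q'}|\Big)+\Big(\sum_{I\in\mathcal I}\one_{\{\eps s\in I\}}|W\one_I|\Big).
\]
Inside each pair of parentheses, the summands have disjoint supports. Since $W$ is a contraction, each of the $k+2$ terms has squared norm at most $\nu_n(U)$. Finally, $\sum_I|V\one_I-W\one_I|\leq\nu_n(U)\leq\nu_n(U)^{1/2}$.
\end{proof}

\begin{remark}
By \eqref{form} and the Cauchy--Schwarz inequality, $\sum_{I,J}|\mu_n(I\times J)|\leq(k+3)^2$ for every $2^k\times2^k$ grid of bounded intervals. One may view $\mu_n(f)$ as a matrix coefficient of a function of two non--commuting self--adjoint operators. The general calculus for such pairs in \cite{ANP} is developed for the Besov class $B^1_{\infty,1}$. The grid bound is what lets us work with much rougher functions.
\end{remark}

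We also need a weighted version, adapted to the atoms of $\gam$. Let $\delta$ be the largest of the numbers $1,\frac12,\frac14,\dots$ not exceeding $L_n$. Then $L_n\leq2\delta$, so lemma \ref{marginal} gives
\begin{equation}\label{conc}
\|D\|_{L^2(\mu_n^{(i)})}\leq3\delta\qquad(i=1,2).
\end{equation}
For $k\geq0$, let $\mathcal P_k$ be the partition of $\R$ into the intervals $2^{-k}\delta\,[j,j+1)$, $j\in\mathbb Z$. Let $[x]_k$ be the left endpoint of the interval containing $x$, and put $w_I=(1+D(\min I)/\delta)^{1/2}$.

\begin{proposition}\label{weighted}
For every $k\geq0$, we have $\sum_{I,J\in\mathcal P_k}w_Iw_J\,|\mu_n(I\times J)|\leq C(k+1)^2$.
\end{proposition}

\begin{proof}
Let $U_j=\{-1,1\}+[-2^j\delta,2^j\delta)$, and set $S_0=U_0$ and $S_j=U_j\setminus U_{j-1}$ for $j\geq1$. Each $S_j$ consists of at most four intervals, each of which is a union of at most $2^{j+k+2}$ members of $\mathcal P_k$. For these members $w_I\leq2^{(j+1)/2}$, and $\mu_n^{(i)}(S_j)\leq36\cdot4^{-j}$ by \eqref{conc}. Proposition \ref{RM} yields
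\[
\Big\|\sum_{I\in\mathcal P_k}w_I|V_i\one_I|\Big\|_2\leq C\sum_{j\geq0}2^{-j/2}(j+k+5)\leq C(k+1).
\]
We conclude by \eqref{form} and the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Proof of theorem \ref{upper}}

We may assume that $\omega^*$ is finite. Suppose that $F$ is a finite sum of products of bounded functions which are constant on the members of $\mathcal P_k$. Then $\mu_n(F)=\sum_{I,J}F|_{I\times J}\,\mu_n(I\times J)$, by \eqref{CS} and the absolute convergence in proposition \ref{weighted}. All the step functions below are of this kind.

Let $f\in C_c^\infty(\R^2)$ have modulus $\omega$, and put $f_k(x,y)=f([x]_k,[y]_k)$. By linearity, $\mu_n(f_k)$ is given by \eqref{distribution} with $(a,\infty)$ replaced by $\{x:[x]_k>a\}$, and likewise for $b$. These half--lines increase to $(a,\infty)$, so $\mu_n(f_k)\to\mu_n(f)$ by \eqref{CS} and dominated convergence. We have $|f_{k'}-f_k|\leq\omega(2^{-k}\delta)$ for $k'>k$. Telescoping along $k=0,1,2,4,8,\dots$ and using proposition \ref{weighted}, we find
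\begin{equation}\label{fine}
|\mu_n(f)-\mu_n(f_0)|\leq C\omega(\delta)+C\sum_{k\in\{1,2,4,\dots\}}k^2\omega(2^{-k}\delta)\leq C\omega^*(\delta).
\end{equation}
For the last step, compare the term of index $k$ with the part of \eqref{omegastar} over $[2^{-k},2^{-k/2}]$.

It remains to treat $f_0$. Let $\bar x=1$ if $x\geq0$ and $\bar x=-1$ otherwise, so that $|x-\bar x|=D(x)$ and $|[x]_0-\bar x|=D([x]_0)$. Define $\Delta$ by
\[
f_0(x,y)=f(\bar x,\bar y)+\big(f([x]_0,\bar y)-f(\bar x,\bar y)\big)+\big(f(\bar x,[y]_0)-f(\bar x,\bar y)\big)+\Delta(x,y).
\]
We will use that $\omega(r)\leq\omega(\delta)(1+r/\delta)$. On $I\times J$ with $I,J\in\mathcal P_0$,
\[
|\Delta|\leq2\min\big\{\omega(D([x]_0)),\,\omega(D([y]_0))\big\}\leq2\omega(\delta)\,w_Iw_J,
\]
so $|\mu_n(\Delta)|\leq C\omega(\delta)$ by proposition \ref{weighted}. The second term has the form $g_+\otimes\one_{[0,\infty)}+g_-\otimes\one_{(-\infty,0)}$ with $|g_\pm|\leq\omega(\delta)(2+D/\delta)$. By \eqref{CS} and \eqref{conc} it contributes at most $C\omega(\delta)$, and so does the third.

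Lastly, write $f(\bar x,\bar y)=e_0+e_1\bar x+e_2\bar y+e_3\bar x\bar y$. Then $\gam(f)=e_0+ce_3$, and $|e_1|,|e_2|,|e_3|\leq\omega(2)\leq2\omega(\delta)/\delta$. By \eqref{CS} and \eqref{conc}, each of $|\mu_n(\bar x)|$, $|\mu_n(\bar y)|$ and $|\mu_n(\bar x\bar y)-c|$ is at most $6\delta$. Altogether, $|\mu_n(f_0)-\gam(f)|\leq C\omega(\delta)$. Combined with \eqref{fine} and $\delta\leq L_n$, this proves the main inequality. The other claims follow from $L_n\to0$, \eqref{Ln} and \eqref{concave}. \qed

\section{Harmonic analysis of a digit--swapping coupling}

Let $\xi_1,\xi_2,\dots$ be independent fair bits, and $U=\sum_j\xi_j2^{-j}$. Let $U'$ be the number obtained from $U$ by exchanging the blocks of digits
\[
(\xi_{2N+1},\dots,\xi_{3N})\quad\text{and}\quad(\xi_{3N+1},\dots,\xi_{4N})
\]
for every $N\in\{1,2,4,\dots\}$. These blocks are disjoint. The law $\Pi$ of $(U,U')$ is thus a probability measure on $[0,1]^2$ with uniform marginals. From now on, $N$ always denotes a power of two with $N\geq16$.

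For $\lambda\geq1$, call a probability measure on $\R$ \textit{$\lambda$--regular} if its restriction to $[-1,2]$ has a density with values in $[1/\lambda,\lambda]$.

\begin{proposition}\label{core}
For each $N$ there is a function $\psi_N$ on $\R^2$ with the following properties.
\begin{enumerate}
\item It is a finite sum of products of smooth functions supported in $[0,1]$. It is bounded by $1$, and its Lipschitz constant is at most $2^{4N+1}$.
\item If $\sigma_1,\sigma_2$ are $\lambda$--regular and $w:[0,1]^2\to[1,2]$ is measurable, then
\[
\int w\cdot(H_{\sigma_1}\otimes H_{\sigma_2})\psi_N\,d\Pi\geq\frac{N^2}{256\lambda^2}-C\lambda^2N^32^{-N/2}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\ell=2^{-4N}$, $r=2^{-7N/2}$ and $h=2^{-3N}$, so that $r/\ell=h/r\geq256$. The first $4N$ digits of $U$ determine those of $U'$. Hence $\Pi$ is carried by $2^{4N}$ \textit{cells} $q+[0,\ell)^2$, each of mass $\ell$. The first $3N$ digits of $U$ and of $U'$ together determine $\xi_1,\dots,\xi_{4N}$. Hence each dyadic square of side $h$ contains at most one cell.

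The two coordinates of the corner $q=(q_1,q_2)$, relative to that square, are given by the two exchanged blocks. They are therefore independent and uniform on $\ell\mathbb Z\cap[0,h)$. Call $q$ \textit{good} if both lie in $[h/4,3h/4)$. The good cells have total mass $1/4$. If $q$ is good and $(u,v)$ lies in any other cell, then
\begin{equation}\label{separated}
\max\{|u-q_1|,|v-q_2|\}\geq h/4 .
\end{equation}

Choose a smooth odd function $\phi$ with $|\phi'|\leq1/\ell$, such that $0\leq\phi\leq1$ on $[0,\infty)$, $\phi=1$ on $[3\ell,r/2]$, and $\phi=0$ on $[0,\ell]\cup[r,\infty)$. Define
\[
\psi_N(u,v)=\sum_{q\text{ good}}\phi(u-q_1)\,\phi(v-q_2).
\]
The summands are supported inside distinct dyadic squares of side $h$, which gives (1).

For $a,u\in[0,1]$, let $A_i(a,u)=H_{\sigma_i}[\phi(\cdot-a)](u)$. We need three estimates. First, if $0\leq u-a<\ell$, then $\phi(u-a)=0$ and the integrand $\phi(x-a)/(x-u)$ is non--negative. Thus
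\begin{equation}\label{near}
A_i(a,u)\geq\frac1\lambda\int_{3\ell}^{r/2}\frac{dx}x=\frac1\lambda\log\frac{2^{N/2}}6\geq\frac N{8\lambda}.
\end{equation}
Second, let $\chi(x)=(1+|x|/h)^{-1}$. If $|u-a|\geq h/4$, then $\phi(u-a)=0$, and $|x-u|\geq|u-a|/2$ on the support of $\phi(\cdot-a)$. Thus
\begin{equation}\label{far}
|A_i(a,u)|\leq\frac{4\lambda r}{|u-a|}\leq20\lambda\,2^{-N/2}\chi(u-a).
\end{equation}
Third, the integrand is always bounded by $\min\{1/\ell,2/|x-u|\}$. Using the density bound for $|x-u|\leq1$ and the total mass elsewhere, we get $|A_i|\leq C\lambda N$. Together with \eqref{far}, this shows that for all $a,u\in[0,1]$,
\begin{equation}\label{always}
|A_i(a,u)|\leq C\lambda N\chi(u-a).
\end{equation}

Now let $(u,v)$ lie in the cell with corner $q^0$, and consider
\[
(H_{\sigma_1}\otimes H_{\sigma_2})\psi_N(u,v)=\sum_{q\text{ good}}A_1(q_1,u)\,A_2(q_2,v).
\]
If $q^0$ is good, its term is at least $N^2/(64\lambda^2)$ by \eqref{near}. In every other term, \eqref{separated} lets us apply \eqref{far} to one factor and \eqref{always} to the other. As there is at most one $q$ in each dyadic square of side $h$, the absolute values of these terms add up to at most
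\[
C\lambda^2N2^{-N/2}\sum_q\chi(u-q_1)\chi(v-q_2)\leq C\lambda^2N2^{-N/2}\Big(\sum_{j=1}^{1/h}\frac1j\Big)^2\leq C\lambda^2N^32^{-N/2}.
\]
Multiplying by $w$ and integrating against $\Pi$ gives (2).
\end{proof}

\section{Lower bounds}

The next two theorems show that neither the rate nor the class of moduli in theorem \ref{upper} can be improved.

\begin{theorem}[Sharpness of the rate]\label{lower}
There is an absolute constant $K$, and for each $|c|<1$ a constant $\kappa(c)>0$, such that the following hold.
\begin{enumerate}
\item Let $2\leq p\leq4$ and $n\geq100$. There is a compactly supported $\mu\in\Mc$ with $M_p(\mu)\leq K$ such that, for every modulus $\omega$,
\[
d_\omega(\mu_n,\gam)\geq\kappa(c)\,\omega^*\big(n^{-(p-2)/4}\big).
\]
\item Let $2\leq p<4$, and let $\eta_n>0$ tend to zero. There is a single $\mu\in\Mc$ with $M_p(\mu)\leq K$ such that, for infinitely many $n$ and every modulus $\omega$,
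\[
d_\omega(\mu_n,\gam)\geq\kappa(c)\,\omega^*\big(\eta_n\,n^{-(p-2)/4}\big).
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Logarithmic Dini threshold]\label{threshold}
Let $|c|<1$. There is a compactly supported $\mu\in\Mc$ such that, for every $n\geq2$, the distribution $\mu_n$ is not a signed measure, and $d_\omega(\mu_n,\gam)=\infty$ for every modulus with $\omega^*=\infty$. Consequently, $d_\omega(\mu_n,\gam)\to0$ for all $\mu\in\Mc$ if and only if
\[
\int_0^1\omega(u)\log(e/u)\,\frac{du}u<\infty .
\]
\end{theorem}

\begin{remark}
The factor $\eta_n$ cannot be dropped: for fixed $\mu$ with $M_p(\mu)<\infty$ and $p<4$, dominated convergence gives $L_n=o(n^{-(p-2)/4})$. The restriction $|c|<1$ is also needed. If $|c|=1$, then $\mu$ lives on a diagonal and $\mu_n$ is a Boolean power carried by that line.
\end{remark}

All of our examples are assembled from one kind of block. For $R\geq10$ and $0<\rho\leq1/20$, let $\Pi_{R,\rho}$ be the image of $\frac{\rho^2}{2R^2}\Pi$ under $(u,v)\mapsto(R(1+\rho u),R(1+\rho v))$. Its marginals have density $\rho/(2R^3)$ on $[R,R(1+\rho)]$. They are therefore dominated by
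\[
m(ds)=\frac{\rho}{Rs^2}\,\one_{[R(1-2\rho),\,R(1+3\rho)]}(s)\,ds .
\]
Let $m'$ be $m$ minus this common marginal, and put
\[
\beta_{R,\rho}=\Pi_{R,\rho}+m'\otimes\delta_0+\delta_0\otimes m' .
\]
Away from $0$, both marginals of $\beta_{R,\rho}$ equal $m$, and $\int s^2\,dm=5\rho^2$. The absolute moments of $\beta_{R,\rho}$ of total order $p\in[0,4]$ are at most $C\rho^2R^{p-2}$.

To correct the moments, we use the grid $\{-2,0,2\}^2$. Put mass $(1+|c|+2c)/32$ on each of $\pm(2,2)$, mass $(1+|c|-2c)/32$ on each of $\pm(2,-2)$, mass $(1-|c|)/16$ on each of $(\pm2,0)$ and $(0,\pm2)$, and the rest at the origin. This is an element of $\Mc$ with nine strictly positive weights. The six monomials of degree at most two are linearly independent on the grid, so any small enough change of their integrals is realized by a positive measure on it. Hence there is $\rho_c\in(0,1/20]$ with the following property. For any finite or infinite sequence of parameters with
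\[
R_1\geq10,\qquad R_{k+1}\geq10R_k,\qquad\sum_k\rho_k^2\leq\rho_c^2,
\]
there is a positive measure $\beta_0$ on the grid such that
\begin{equation}\label{example}
\mu=\beta_0+\sum_k\beta_{R_k,\rho_k}\in\Mc,\qquad M_p(\mu)\leq C\Big(1+\sum_k\rho_k^2R_k^{p-2}\Big)\quad(2\leq p\leq4).
\end{equation}

\begin{proposition}\label{plant}
Let $\mu$ be as in \eqref{example}, let $(R,\rho)$ be one of the pairs $(R_k,\rho_k)$, and let $n\geq2$. Then $\mu_n$ is not a signed measure, and there is a $\kappa>0$ such that, for every modulus $\omega$,
\[
d_\omega(\mu_n,\gam)\geq\kappa\,\omega^*(\rho R/\sqrt n).
\]
If $R=\sqrt n$ and $L_n(\mu)\leq B\rho$, then $\kappa$ can be chosen to depend on $B$ only.
\end{proposition}

\begin{proof}
Put $a=\eps R$ and $\Phi(u)=a(1+\rho u)$. For $\nu=\mu^{(i)}$, let $\sigma_i$ be the image of $\hat\nu_n$ under $\Phi^{-1}$.

\smallskip
\textit{Step 1: the $\sigma_i$ are regular.} The measure $\tau_n$ has constant density $\rho/a$ on $\Phi([-2,3])$. Its remaining part $\tau'$ has mass $1-5\rho^2$ and is carried by
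\[
Z=[-a/5,a/5]\cup[9a,\infty).
\]
By \eqref{hat}, $1/G_{\hat\nu_n}$ extends continuously from the upper half--plane to the points $x=\Phi(u)$ with $-2<u<3$, where it equals
\[
F(x)=x-(1-\eps^2)\bigg(G_{\tau'}(x)+\frac\rho a\Big(\log\frac{u+2}{3-u}-i\pi\Big)\bigg).
\]
Here $\Im F=(1-\eps^2)\pi\rho/a>0$. By Stieltjes inversion, $\sigma_i$ has the continuous positive density $(1-\eps^2)\rho^2/|F(\Phi(u))|^2$ on $(-2,3)$. So $\sigma_1$ and $\sigma_2$ are $\lambda$--regular for some $\lambda$.

Suppose now that $a=1$ and $L_n\leq B\rho$, and let $x\in\Phi([-1,2])\subseteq[0.95,1.1]$. For $y\in Z$ we have $|(x-y)^{-1}-x^{-1}|\leq2\min(1,|y|)$. Also $\int\min(1,y^2)\,d\tau_n\leq2\int y^2/(1+y^2)\,d\tau_n\leq2L_n^2$. Hence
\[
|G_{\tau'}(x)-1/x|\leq C(\rho^2+L_n).
\]
Since $|x-1/x|\leq C\rho$ and $\eps^2\leq L_n$, we obtain $\rho\leq|F(x)|\leq C(1+B)\rho$. In this case, $\lambda$ can be chosen to depend on $B$ only.

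\smallskip
\textit{Step 2: one scale.} Let $f_N(x,y)=\psi_N(\Phi^{-1}(x),\Phi^{-1}(y))$. This is a finite sum of products of smooth functions supported in $[a,a(1+\rho)]$, all of which vanish at $0$. By \eqref{Wformula} and a change of variables, for $\mu$--almost every $(s,t)$,
\begin{equation}\label{WW}
(W_1\otimes W_2)f_N(s,t)=\frac{st}{a^2\rho^2}\,(H_{\sigma_1}\otimes H_{\sigma_2})\psi_N\big(\Phi^{-1}(\eps s),\Phi^{-1}(\eps t)\big).
\end{equation}
This vanishes on the coordinate axes. Off the axes, $\mu-\Pi_{R,\rho}$ is carried by points with $\eps s,\eps t\in Z$. There, \eqref{WW} is $st$ times the integral of $f_N(x,y)/((x-\eps s)(y-\eps t))$ against a probability measure, so its absolute value is at most $4|st|/a^2$. The integral of \eqref{WW} against $\Pi_{R,\rho}$ is
\[
\frac1{2a^2}\int(1+\rho u)(1+\rho v)\,(H_{\sigma_1}\otimes H_{\sigma_2})\psi_N(u,v)\,d\Pi(u,v).
\]
Using \eqref{form}, proposition \ref{core}, $|f_N|\leq1$ and $\int|st|\,d\mu\leq1$, we conclude that
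\begin{equation}\label{onescale}
\mu_n(f_N)-\gam(f_N)\geq\frac1{2a^2}\Big(\frac{N^2}{256\lambda^2}-C\lambda^2N^32^{-N/2}\Big)-\frac4{a^2}-2\geq\kappa_0N^2
\end{equation}
for $N\geq N_0$. Here $\kappa_0>0$ and the power of two $N_0$ depend only on $\lambda$ and $a$. The $f_N$ are bounded by $1$ and supported in a fixed compact set, so $\mu_n$ is not a signed measure.

\smallskip
\textit{Step 3: summing the scales.} Let $b=a\rho$ and $\omega_N=\omega(2^{-5N}b)$. For a power of two $N_1\geq N_0$, put
\[
f=\frac14\sum_{N_0\leq N\leq N_1}(\omega_N-\omega_{2N})f_N .
\]
We claim that $f$ has modulus $\omega$. Consider two points at distance $r>0$. By telescoping, the terms with $2^{-5N}b\leq r$ change the sum by at most $2\omega(r)$. For the other terms, $\omega_N\leq\omega(r)2^{-5N}b/r$, while $f_N$ changes by at most $2^{4N+1}r/b$. Together they contribute at most $2\omega(r)\sum_N2^{-N}\leq2\omega(r)$. This proves the claim.

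Applying \eqref{onescale} and letting $N_1\to\infty$, we get
\[
d_\omega(\mu_n,\gam)\geq\frac{\kappa_0}4\sum_{N\geq N_0}N^2(\omega_N-\omega_{2N})\geq\frac{3\kappa_0}{16}\sum_{N\geq N_0}N^2\omega_N .
\]
The second inequality follows by writing $\omega_N=\sum_{N'\geq N}(\omega_{N'}-\omega_{2N'})$ and exchanging the order of summation. In the integral defining $\omega^*(b)$, the range $[2^{-10N},2^{-5N}]$ contributes at most $CN^2\omega_N$. The range $[2^{-5N_0},1]$ contributes at most $CN_0^2\omega(b)\leq C2^{5N_0}N_0^2\omega_{N_0}$. Therefore $d_\omega(\mu_n,\gam)\geq\kappa\,\omega^*(b)$, where $\kappa$ depends only on $\lambda$ and $a$.
\end{proof}

\subsection{Proof of theorems \ref{lower} and \ref{threshold}}

For theorem \ref{threshold}, take a single block with $R=10$ and $\rho=\rho_c$, and apply proposition \ref{plant} for each $n\geq2$. The equivalence then follows from theorem \ref{upper}.

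For theorem \ref{lower}(1), take a single block with $R=\sqrt n$ and $\rho=\rho_c\,n^{-(p-2)/4}$. By \eqref{example}, $M_p(\mu)\leq K$ for an absolute constant $K$, and \eqref{Ln} gives $L_n\leq(\sqrt K/\rho_c)\rho$. Proposition \ref{plant} applies with $B=\sqrt K/\rho_c$, and $\omega^*(\rho)\geq\rho_c\,\omega^*(n^{-(p-2)/4})$ by \eqref{concave}.

For part (2), we may increase $\eta_n$ so that $\eta_n\geq n^{-(4-p)/8}$. Then $\rho(n)=\eta_nn^{-(p-2)/4}$ satisfies $\rho(n)\to0$ and $n\rho(n)^2\to\infty$. Put $n_0=1$, and choose integers $n_k\geq100n_{k-1}$ growing so quickly that $\rho_k=\rho(n_k)$ satisfies
\[
\sum_{k\geq1}\eta_{n_k}^2\leq\rho_c^2,\qquad\rho_{k+1}\leq\rho_k/2,\qquad n_k\rho_k^2\geq n_{k-1}\qquad(k\geq1).
\]
Define $\mu$ by \eqref{example} with $R_k=\sqrt{n_k}$. Since $\rho_k^2\leq\rho_k^2R_k^{p-2}=\eta_{n_k}^2$, this choice is allowed and $M_p(\mu)\leq K$. For each marginal, the region $|s|\leq2\sqrt{n_{k-1}}$ contributes at most $4n_{k-1}/n_k\leq4\rho_k^2$ to $L_{n_k}^2$. Its complement contributes at most $5\sum_{j\geq k}\rho_j^2\leq7\rho_k^2$. Thus $L_{n_k}\leq5\rho_k$, and proposition \ref{plant} with $B=5$ gives the claim at every $n=n_k$. \qed

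\subsection{An obstruction to positivity}

The examples above are irregular by design. The last result shows that the bi--Boolean CLT leaves the class of probability measures for much simpler laws as well. It applies, for instance, to any $\mu\in\Mc$ whose support consists of three non--collinear points with distinct first coordinates.

\begin{theorem}\label{positive}
Let $(S,T)$ have law $\mu\in\Mc$. If $\mu_n$ is a positive measure for infinitely many $n$, then $\mathbb E[T\,|\,S]=cS$ and $\mathbb E[S\,|\,T]=cT$ almost surely.
\end{theorem}

\begin{proof}
We consider only those $n$ for which $\mu_n$ is a positive measure. By \eqref{CS} and approximation, this measure has marginals $\mu_n^{(i)}$ and agrees with \eqref{form} for all square integrable $g,h$. Let $\nu=\mu^{(1)}$, fix $\zeta$ with $\Im\zeta>0$, and put $z=\eps\zeta$. Since $\int x(y-cx)\,d\mu_n=0$, proposition \ref{model} gives
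\[
I_n:=\int(r_z(x)+x)(y-cx)\,d\mu_n=\int V_1r_z(s)\,(t-cs)\,d\mu=\frac{G_{\nu_n}(\eps\zeta)}{\eps\,G_\nu(\zeta)}\int\frac{t-cs}{\zeta-s}\,d\mu .
\]
By \eqref{boolean}, $\eps/G_{\nu_n}(\eps\zeta)\to1/G_\nu(\zeta)-\zeta$. This limit has positive imaginary part, because $\nu$ is not a point mass. So the prefactor has a finite non--zero limit, and
\[
\|r_z\|^2_{L^2(\nu_n)}=\frac{|\Im G_{\nu_n}(\eps\zeta)|}{\eps\,\Im\zeta}
\]
stays bounded.

We now show that $I_n\to0$. If $|x|\geq1/2$ and $|z|\leq1/4$, then $|r_z(x)+x|\leq6D(x)+2|z|$. If $|x|<1/2$, then $|y-cx|\leq D(y)+3D(x)$. In each region, one factor of the integrand therefore tends to zero in $L^2(\mu_n)$ by lemma \ref{marginal}, while the other stays bounded in $L^2(\mu_n)$. Positivity allows us to apply the Cauchy--Schwarz inequality, and $I_n\to0$ follows.

Hence $\int(t-cs)(\zeta-s)^{-1}d\mu=0$ for all $\zeta$ in the upper half--plane. By Stieltjes inversion, the finite signed measure $(\mathbb E[T\,|\,S=s]-cs)\,d\nu(s)$ vanishes. The second identity follows by symmetry.
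\end{proof}

\end{document}
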